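# On the Curvature of Consistency Distillation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Zou (2026) explain the effect of consistency distillation on memorization through a formula for the curvature of the one-step loss in a random feature model. Their theorem is false as printed, so it has no proof at full strength. We give a short proof of the corrected formula under the same two substitutions that their argument makes. The proof is one application of Pythagoras' theorem. It recovers their structured term exactly and changes their isotropic shift. We also give counterexamples to the printed statement, one of them at the parameters of their figures. Finally, for Gaussian data and smooth odd activations, we determine the true curvature without either substitution, up to an error of order $\sqrt{d/n}$.

## 1 Introduction

Consistency distillation trains a fast student to give the same output at neighboring points of a teacher's sampling path (Song et al., 2023). With random features, the one-step loss is a quadratic form with a curvature matrix $U_{\rm cd}$. In the notation of Sections 3 and 4.1, Theorem 5.3 of Jiang and Zou (2026) asserts that, for isotropic data and to leading order,

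$$
U_{\rm cd}=\Delta t^2a_1^2\big(S-\mu^2SU^{-1}S\big)+\beta_{\rm JZ}I_p,
\qquad
\beta_{\rm JZ}=a_0a_1^2\,\Delta t^2\,t^2\,\frac{\operatorname{Tr}(U^{-1}S)}{d}.
\tag{1}
$$

Their derivation imports a closed form for the teacher, evaluates four second moments, and finds the shift by a separate trace calculation. The structured term, however, is the Schur complement familiar from least squares. This suggests a question:

*Is the whole formula the covariance of a single regression residual?*

After a correction, it is. The contributions are as follows.

- **A short proof of the corrected formula.** One orthogonal decomposition gives both terms, with shift $a_0\Delta t^2\big(1-\mu^2\operatorname{Tr}(U^{-1}S)/d\big)$. The proof uses neither of Jiang and Zou's lemmas and no random matrix theory (Theorem 4.1).
- **The printed statement is false.** The right side of (1) can have negative eigenvalues of order $\Delta t^2$, although $U_{\rm cd}$ is positive semidefinite (Proposition 4.2).
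- **A formula for the true matrix.** Without the substitutions, the curvature is close to an explicit combination of $S-\mu^2SU^{-1}S$, $S$ and $I_p$ when $n/d$ is large (Theorem 4.3). This longer argument is not needed for the short proof.

## 2 Related Work

**Random features for diffusion.** The score model is that of George et al. (2025) and Bonnaire et al. (2025), and the regression view of denoising goes back to Vincent (2011). The distillation model, the structured term, and the regression of the feature increment on its linear part are due to Jiang and Zou (2026). We know of no other proof of their formula and no earlier correction. In a kernel model, Latourelle-Vigeant et al. (2026) show that the learned score depends on the sample covariance when $n\asymp d$. The same dependence drives our counterexamples.

**Gaussian equivalence.** The proof of Theorem 4.3 follows the entrywise linearization of El Karoui (2010), in the Hermite form used for feature covariances by Hu and Lu (2023) and Schröder et al. (2024). Fisher et al. (2025) use the replica method to study feature derivatives along independent random directions. Here the direction depends on the input and on the features themselves.

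## 3 Definitions and Preliminaries

### 3.1 Generative Score Matching

Fix data $x_1,\dots,x_n\in\mathbb R^d$ and a time $t>0$, which Jiang and Zou call $t'$. Let

$$
x=e^{-t}x_\nu+\alpha\xi,\qquad \alpha=\sqrt{1-e^{-2t}},
$$

where $\nu$ is uniform on $\{1,\dots,n\}$ and $\xi\sim\mathcal N(0,I_d)$. Brackets $\langle\cdot\rangle$ denote the average over $(\nu,\xi)$, and $G$ denotes a standard normal variable.

Let $W\in\mathbb R^{p\times d}$ have independent standard normal entries. Put $B=W/\sqrt d$, with rows $b_i$, and define

$$
h(x)=\sigma(Bx),\qquad S=BB^\top,\qquad U=\langle hh^\top\rangle,\qquad \mu=\mathbb E\sigma'(G),
$$

$$
A=S-\mu^2SU^{-1}S,\qquad \tau=\operatorname{Tr}(U^{-1}S)/d.
$$

As in (1), $U$ is assumed finite and invertible. The teacher $s$ minimizes $\langle\|\alpha s+\xi\|^2\rangle$ over the maps $s=Mh$ with $M\in\mathbb R^{d\times p}$. This loss is a strictly convex quadratic in $M$, so its minimizer is the limit of gradient flow.

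Limits $d\to\infty$ are taken with $\psi_p=p/d$ and $\psi_n=n/d$ fixed.

### 3.2 Consistency Distillation

An Euler step of the teacher's probability flow is $\delta x=-\Delta t\,v$, where $v=x+s(x)$. The curvature matrix is

$$
U_{\rm cd}=\langle\Delta h\,\Delta h^\top\rangle,\qquad \Delta h=h(x)-h(x+\delta x).
$$

## 4 Theoretical Analysis

### 4.1 The Two Substitutions

Jiang and Zou assume that $\|x\|^2/d\to1$, $x^\top v/d\to\gamma$ and $\|v\|^2/d\to\kappa^2$, with $\kappa>0$. For a fresh Gaussian row $b$, the pair $(b^\top x,b^\top v)$ then tends to a Gaussian pair $(G,Z)$ with

$$
\mathbb E[Z^2\mid G]=\kappa^2(1-r+rG^2),\qquad r=\gamma^2/\kappa^2\in[0,1].
$$

The first-order increment of this neuron is $\Delta t\,\sigma'(G)Z$. Regress it on $-\Delta t\,Z$. The slope and the normalized mean square residual are their coefficients:

$$
a_1=-\mathbb E\big[(1-r+rG^2)\sigma'(G)\big],\qquad
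a_0=\mathbb E\big[(1-r+rG^2)\sigma'(G)^2\big]-a_1^2.
\tag{2}
$$

Their Appendix C.3 then makes two substitutions.

**(G) Gaussian equivalence.** The regression for a fresh row is applied to the frozen matrix $B$, and its residual is treated as white noise. Thus $U_{\rm cd}$ is replaced by the second moment $U_{\rm cd}^{\rm G}$ of

$$
a_1B\,\delta x+\sqrt{a_0/d}\;\|\delta x\|\,\zeta,
\qquad \zeta\sim\mathcal N(0,I_p)\text{ independent of }(\nu,\xi).
$$

**(M) Population moments.** The matrices

$$
C=\langle xx^\top\rangle,\qquad T=\langle hx^\top\rangle,\qquad T_0=\langle h\xi^\top\rangle/\alpha
$$

are given the values $C=I_d$ and $T=T_0=\mu B$. By Gaussian integration by parts, these values are exact if the rows of $B$ have unit length and the training set is replaced by the population $\mathcal N(0,I_d)$.

### 4.2 The Curvature Formula by Projection

**Theorem 4.1.** *For any data, weights and step size, and any constants $a_1\in\mathbb R$ and $a_0\ge0$,*

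$$
U_{\rm cd}^{\rm G}=\Delta t^2\Big(a_1^2\,BQB^\top+a_0\frac{\operatorname{Tr}Q}{d}\,I_p\Big),
\tag{3}
$$

*where*

$$
Q=C-T^\top U^{-1}T+(T-T_0)^\top U^{-1}(T-T_0).
$$

*In particular, under (M),*

$$
U_{\rm cd}^{\rm G}=\Delta t^2a_1^2\big(S-\mu^2SU^{-1}S\big)+\beta I_p,
\qquad \beta=a_0\,\Delta t^2\,(1-\mu^2\tau).
\tag{4}
$$

*The same holds if the training set is replaced by any law with finite second moments.*

The proof is in Appendix A.2. It shows that, under (M), $v$ is the residual of the regression of $x$ on the features. The structured term is the covariance of this residual mapped into feature space, and the shift is proportional to its trace.

The eigenvalue of multiplicity at least $p-d$ found by Jiang and Zou is visible in (3), since $B^\top$ vanishes on $\ker S$. On the other hand, (M) forces $A=BQB^\top\succeq0$. The negative mode responses that they interpret as suppression therefore cannot occur under (M).

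### 4.3 Failure of the Printed Statement

The two shifts differ because the original proof uses two different steps. It takes $\delta x=-\Delta t(x+s)$ for the structured term and $\delta x=\Delta t\,t\,s$ for the shift. Only the first is the step of the model.

The printed shift is thus wrong even when (G) and (M) are granted. For the Gaussian population with unit rows, the law of $x$ and the teacher do not depend on $t$, so neither do $a_0,a_1,\tau$ and $\beta$. But $\beta_{\rm JZ}$ is a nonzero multiple of $t^2$ whenever $a_0a_1\neq0$.

At finite $\psi_n$, the structured term fails as well.

**Proposition 4.2.** *Let the data be independent $\mathcal N(0,I_d)$ vectors, independent of $W$. Let $H$ be the right side of (1) divided by $\Delta t^2$, with any $r\in[0,1]$ in (2).*

*(a) If $\sigma(y)=y$ and $p=d$, then for all $t,\psi_n>0$, $\operatorname{Tr}H/p$ converges in probability to a negative constant.*

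*(b) If $\sigma=\tanh$, $\psi_p=32$, $\psi_n=4$ and $t=0.01$, then $\lambda_{\min}(H)\le-1/3$ with probability at least $1/2-o(1)$.*

The proof is in Appendix A.3. In case (a), substitution (G) is exact and the assumed limits exist. Since $U_{\rm cd}\succeq0$, formula (1) fails there in operator norm, in normalized trace norm and in limiting spectral distribution. Case (b) uses the parameters of Jiang and Zou's spectral figures.

### 4.4 Spectral Structure without the Substitutions

Define

$$
\rho(y)=\sigma(y)-\mu y,\qquad \phi=\rho',\qquad \lambda=\mathbb E\rho^2,\qquad \omega(y)=\lambda y-\mu\rho(y),
$$

$$
\ell=\mathbb E[G\phi\,\omega],\qquad m=\tfrac1p\operatorname{Tr}\big[S(\mu^2S+\lambda I)^{-1}\big].
$$

Inside moments, a function written without an argument is evaluated at $G$. We write $\|\cdot\|_*$ for the trace norm.

**Theorem 4.3.** *Let the data be Gaussian and $\sigma$ be smooth and odd, as specified in Assumption A.1. Set*

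$$
c_1=\mu^2+\frac{2\mu m}{\lambda}\mathbb E[\phi\,\omega^2],\qquad
c_2=m^2\ell^2,\qquad
c_3=\lambda m\,\mathbb E\phi^2+m^2\big(\operatorname{Cov}(\phi^2,\omega^2)-\ell^2\big).
$$

*There are events $\Omega_d$ with probability tending to one, and a constant $K=K(\sigma,t,\psi_p)$, such that uniformly in $0<|\Delta t|\le1$,*

$$
\mathbb E\Big[\mathbf 1_{\Omega_d}\,\frac1p\Big\|\frac{U_{\rm cd}}{\Delta t^2}-c_1A-c_2S-c_3I_p\Big\|_*\Big]
\le K\big(\psi_n^{-1/2}+|\Delta t|\big)+o(1).
$$

The proof is in Appendix A.4. It also shows that $U$ approaches $\mu^2S+\lambda I$ in normalized Frobenius norm as $d\to\infty$ and then $\psi_n\to\infty$. Two consequences hold in that limit, with $\Delta t\to0$.

**The extra term is needed.** For $\sigma=\sin$, direct integration gives $\ell=-\tfrac12e^{-1/2}(1-e^{-1})^2\ne0$. The function $y$ is not a linear combination of $1$ and $y/(\mu^2y+\lambda)$ on the limiting spectrum of $S$. So no combination of $A$ and $I_p$ alone is exact, even with unlimited data.

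**The corrected formula is accurate for wide networks.** Since $\operatorname{rank}S\le d$, we have $m\le1/(\mu^2\psi_p)$. Evaluate (4) at $\gamma=\kappa^2=1-\mu^2\tau$, the common value of $\langle x^\top v\rangle/d$ and $\langle\|v\|^2\rangle/d$ under (M). In the limit, $\tau=\psi_pm$, and the Marchenko–Pastur equation reads

$$
\lambda m=(1-\mu^2m)(1-\mu^2\psi_pm).
$$

For large $\psi_p$ this gives $r=\kappa^2=\lambda m+O(m^2)$. By (2), $a_1^2=c_1+O(m)$ and $\beta/\Delta t^2=c_3+O(m^2)$. Since $\|A\|_*/p=\lambda m$ in the limit, (4) describes the true curvature with relative trace-norm error $O(1/\psi_p)$.

## 5 Conclusion and Discussion

Under Jiang and Zou's substitutions, the curvature formula is a least-squares identity, and the identity determines the correct shift. For the true matrix, the corrected formula is an approximation that holds for wide networks with abundant data. We have not determined the true curvature at small $n/d$, which is the regime most relevant to memorization. Our results concern their theorem and do not bear on their image experiments.

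## Appendix A: Proofs

### A.1 Assumptions and Standard Tools

The proof of Theorem 4.1 uses nothing from this subsection.

**Assumption A.1.** The data are independent $\mathcal N(0,I_d)$ vectors, independent of $W$, and $\psi_n\ge1$. The activation is odd, nonlinear and $C^3$, its first three derivatives are bounded, and $\mu\ne0$.

Both $\tanh$ and $\sin$ qualify. Put $\varepsilon=\sqrt{\log d/d}$. Under this assumption, implied constants depend only on $\sigma,t,\psi_p$ and are uniform in all indices.

We use the inequalities of Hoeffding and Bernstein and the following classical facts (Boucheron et al., 2013; Vershynin, 2018; Marchenko and Pastur, 1967).

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2e^{-ca^2}$. On the unit sphere of $\mathbb R^p$, the bound is $2e^{-cpa^2}$. Also, $\|B\|\le2+\sqrt{\psi_p}$ with probability tending to one.
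- **Poincaré.** If $y$ is Gaussian with covariance at most $R$, then $\operatorname{Var}F(y)\le\|R\|\,\mathbb E\|\nabla F(y)\|^2$.
- **Marchenko–Pastur.** The spectral distribution of $n^{-1}\sum_\nu x_\nu x_\nu^\top$ converges to a law of mean one. Its continuous part has support $[(1-\psi_n^{-1/2})^2,(1+\psi_n^{-1/2})^2]$.

For standard normals $Y,Y'$ with correlation $\vartheta$, the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_q(Y)\mid Y']=\vartheta^q\mathrm{He}_q(Y')$. Hence

$$
\mathbb E f(Y)g(Y')=\mathbb Ef\,\mathbb Eg+\vartheta\,\mathbb E[Gf]\,\mathbb E[Gg]+O\big(\vartheta^2\|f\|_{L^2}\|g\|_{L^2}\big).
\tag{5}
$$

Since $\rho$ has no Hermite component of degree below three, we also have

$$
\big\|\mathbb E[\rho(Y)\mid Y']\big\|_{L^2}\le|\vartheta|^3\sqrt\lambda.
\tag{6}
$$

**Lemma A.2.** *Under Assumption A.1, the following hold on an event $\Omega_d$ with probability tending to one.*

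*(i) $\|S\|=O(1)$, $S_{ij}=\delta_{ij}+O(\varepsilon)$, and $[S(\mu^2S+\lambda I)^{-1}]_{ij}=m\delta_{ij}+O(\varepsilon)$.*

*(ii) $\|U^{-1}\|=O(1)$, and $T_0=DB$ for a diagonal matrix $D$ with $\|D-\mu I\|=O(\varepsilon)$.*

*Proof.* (i) The norm bound is listed above. The entries of $S$ are controlled by Bernstein's inequality and a union bound.

The last matrix has norm at most $\mu^{-2}$, and its law is invariant under orthogonal conjugation. By concentration on the sphere, its quadratic form at a fixed unit vector is $m+O(\varepsilon)$ with probability $1-O(d^{-3})$. Apply this to the coordinate vectors and their normalized pairwise sums, and polarize.

(ii) Integration by parts in $\xi$ gives $T_0=DB$ with $D_{ii}=\langle\sigma'(b_i^\top x)\rangle$. Given $W$, this is an average of $n$ independent bounded variables with mean $\mu+O(\varepsilon)$. Hoeffding's inequality and a union bound give the estimate on $D$.

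For each $\nu$, project $h$ onto the Hermite polynomials of degree three in $\xi$. Projection decreases the Gram matrix, so $U\succeq U^{(3)}$, where

$$
U^{(3)}_{ij}=\frac{\alpha^6S_{ij}^3}{6n}\sum_\nu \mathbb E_\xi\sigma'''(b_i^\top x)\;\mathbb E_\xi\sigma'''(b_j^\top x).
$$

The absolute off-diagonal row sums are $O(p\varepsilon^3)=o(1)$. By Hoeffding's inequality and dominated convergence, the diagonal entries converge uniformly to $\alpha^6\,\mathbb E(P_t\sigma''')^2/6$, where $P_tf(y)=\mathbb Ef(e^{-t}y+\alpha G)$. This limit is positive, because $\sigma'''\not\equiv0$ and $P_t$ multiplies the $q$th Hermite coefficient by $e^{-qt}$. ∎

### A.2 Proof of Theorem 4.1

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $h_1,\dots,h_p$ for the inner product $\langle fg\rangle$. Applied coordinatewise to a random vector $y$, it is $\Pi y=\langle yh^\top\rangle U^{-1}h$.

The teacher is the least-squares fit of $-\xi/\alpha$, so $s=-\Pi\xi/\alpha$. Therefore

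$$
v=(x-\Pi x)+\Pi(x-\xi/\alpha).
$$

The coordinates of the first summand are orthogonal to those of the second. By Pythagoras,

$$
\langle vv^\top\rangle=\big(C-T^\top U^{-1}T\big)+(T-T_0)^\top U^{-1}(T-T_0)=Q.
$$

Since $\zeta$ is independent, centered and isotropic,

$$
U_{\rm cd}^{\rm G}=\Delta t^2\Big(a_1^2B\langle vv^\top\rangle B^\top+\frac{a_0}{d}\langle\|v\|^2\rangle I_p\Big),
$$

which is (3). Under (M), $Q=I_d-\mu^2B^\top U^{-1}B$. Then $BQB^\top=A$ and $\operatorname{Tr}Q/d=1-\mu^2\tau$, which gives (4). ∎

### A.3 Proof of Proposition 4.2

In both parts, $C=e^{-2t}n^{-1}\sum_\nu x_\nu x_\nu^\top+\alpha^2I\succeq\alpha^2I$, and $C$ is independent of $B$.

*Proof of (a).* Here $\mu=1$, $a_1=-1$ and $a_0=0$. Almost surely $B$ is invertible, and $U=BCB^\top$. Hence

$$
s=-C^{-1}x,\qquad H=B(I-C^{-1})B^\top.
$$

Given the data, $\operatorname{Tr}H/d$ has mean $1-\operatorname{Tr}C^{-1}/d$ and variance $O(d^{-2})$. The limiting spectral law of $C$ has mean one and is not a point mass. By the strict Jensen inequality, $\lim\operatorname{Tr}C^{-1}/d>1$, which proves the claim. Since $\|H\|$ stays bounded, the negative eigenvalues also persist in the spectral distribution.

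We check that the limits assumed in Section 4.1 exist. Let $C_\nu$ be $C$ without its $\nu$th summand. The Sherman–Morrison formula writes $x^\top C^{-1}x/d$ and $x^\top C^{-2}x/d$ as fixed rational functions, with denominators at least one, of the quantities

$$
y^\top C_\nu^{-j}y'/d,\qquad y,y'\in\{x_\nu,\xi\},\quad j\in\{1,2\}.
$$

These converge in probability by independence, Chebyshev's inequality and the Marchenko–Pastur law. ∎

*Proof of (b).* Since $\cosh y\le e^{y^2/2}$, we have $e^{-y^2}\le\sigma'(y)\le1$. Therefore $\mu^2\ge1/3$, $a_1^2\ge1/27$ and $a_0\le1$.

Let $q$ be a unit eigenvector for the least eigenvalue of $C$. With probability tending to one,

$$
q^\top Cq\le e^{-0.02}/4+\alpha^2+o(1)<0.265,
\qquad \max_\nu\big|\|x_\nu\|^2/d-1\big|=o(1).
$$

Fix such data and put $a=Bq$. For fixed $x$, the sum $a^\top h=\sum_i(b_i^\top q)\sigma(b_i^\top x)$ has independent terms. Each has second moment at most $1/d$ and mean $\mu_xq^\top x/d$, where $\mu_x=\mathbb E\sigma'(\|x\|G/\sqrt d)$.

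Uniformly in $\nu$, any fixed deviation of $\|x\|^2/d$ from one has exponentially small probability over $\xi$. So, for large $d$,

$$
\mathbb E_W[a^\top Ua]\le\psi_p^2\langle\mu_x^2(q^\top x)^2\rangle+\psi_p
\le\mu^2\psi_p^2\big(0.265+\tfrac3{32}+o(1)\big)\le0.36\,\mu^2\psi_p^2.
$$

Also $\|a\|^2\to\psi_p$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $1/2-o(1)$,

$$
\mu^2a^\top U^{-1}a\ge\frac{\mu^2\|a\|^4}{a^\top Ua}\ge\frac1{0.72}-o(1)>\frac43.
$$

Take $y=B(B^\top B)^{-1}q$. Then $Sy=a$ and $y^\top Sy=1$, so $y^\top Ay<-1/3$. Moreover, $\|y\|^{-2}$ is the squared distance from $Bq$ to $B(q^\perp)$. It has law $\chi^2_{p-d+1}/d$ and tends to $31$. Thus $\lambda_{\min}(A)<-10$.

It remains to bound the shift. Since $s=-\Pi\xi/\alpha$, we have $\langle\|s\|^2\rangle\le d/\alpha^2$. By Lemma A.2,

$$
\langle\|s\|^2\rangle=\operatorname{Tr}(T_0^\top U^{-1}T_0)=d\,(\mu^2\tau+o(1)).
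$$

Hence $\tau<152$ and $a_0t^2\tau<1$. It follows that $\lambda_{\min}(H)\le-9a_1^2\le-1/3$. ∎

### A.4 Proof of Theorem 4.3

Fix $W$ satisfying Lemma A.2(i). In Steps 1 and 2, expectations are over $x\sim\mathcal N(0,I_d)$. Define

$$
z_i=b_i^\top x/\|b_i\|,\qquad R=\mathbb Ezz^\top,\qquad U_0=\mu^2R+\lambda I,\qquad N=RU_0^{-1},
$$

$$
u=z-\mu N\sigma(z),\qquad k_i=\sigma'(z_i)u_i.
$$

We first compute $\mathbb Ekk^\top$ and then show that $k$ approximates $\Delta h/\Delta t$.

Since $\|R-S\|=O(\varepsilon)$, we have $R_{ij}=\delta_{ij}+O(\varepsilon)$ and $N_{ij}=m\delta_{ij}+O(\varepsilon)$. Both matrices have bounded norm. Moreover,

$$
u=(I-\mu^2N)z-\mu N\rho(z),\qquad (I-\mu^2N)R=\lambda N.
\tag{7}
$$

The vectors $z$ and $\rho(z)$ are uncorrelated. By (6), the entries of $\mathbb E\rho(z)\rho(z)^\top-\lambda I$ are $O(\varepsilon^3)$. Thus (7) gives

$$
\|\mathbb Euu^\top-\lambda N\|_F=O(p\varepsilon^3)=o(1).
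\tag{8}
$$

**Step 1: conditioning on one or two neurons.** Let $J=\{i,j\}$, allowing $i=j$. Write $z=w+y$, where $w=\mathbb E[z\mid z_J]$. Then $y$ is centered Gaussian, is independent of $z_J$, and has covariance at most $R$. For $l\notin J$, we have $|w_l|=O(\varepsilon\|z_J\|)$.

Put $\bar u_i=\mathbb E[u_i\mid z_J]$ and $\eta=\sqrt p\,\varepsilon^3$, and note that $\varepsilon^2=O(\eta)$. By (6) and $\sum_l|N_{il}|=O(\sqrt p)$, the terms $\rho(z_l)$ in (7) with $l\notin J$ contribute $O(\eta)$ to $\bar u_i$ in $L^2$. The linear part of $u_i$ has covariances $\lambda N_{ii}$ and $\lambda N_{ij}$ with $z_i$ and $z_j$. Gaussian regression therefore gives, for $i\ne j$,

$$
\bar u_i=N_{ii}\,\omega(z_i)+\big[N_{ij}\,\omega(z_j)-\lambda mR_{ij}z_j\big]+O_{L^2}(\eta).
\tag{9}
$$

For $i=j$, the same formula holds without the bracket.

For the conditional covariance, fix $z_J$ and set

$$
F_i(\theta)=\mu\sum_{l\notin J}N_{il}\,\sigma(y_l+\theta w_l),\qquad
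\Phi(\theta)=\operatorname{Cov}_y\big(F_i(\theta),F_j(\theta)\big).
$$

Since $\sum_lN_{il}^2=O(1)$, the Poincaré inequality gives

$$
\operatorname{Var}_y(\partial_\theta^qF_i)=O\big((\varepsilon\|z_J\|)^{2q}\big),\qquad q=0,1,2.
$$

Hence $\Phi(0)=O(1)$ and $\Phi''=O(\varepsilon^2\|z_J\|^2)$. The function $\Phi$ is even, because $\sigma$ is odd and $y$ is symmetric. Therefore

$$
\operatorname{Cov}(u_i,u_j\mid z_J)=\Phi(1)=\Phi(0)+O(\varepsilon^2\|z_J\|^2),
\tag{10}
$$

where $\Phi(0)$ does not depend on $z_J$.

**Step 2: the entries of $\mathbb Ekk^\top$.** For $i\ne j$, let $\chi=\sigma'(z_i)\sigma'(z_j)-\mu^2$. It is bounded, and $\mathbb E\chi=O(\varepsilon^2)$ by (5), since $\sigma'$ is even. By (10),

$$
\mathbb Ek_ik_j-\mu^2\mathbb Eu_iu_j=\mathbb E[\chi\bar u_i\bar u_j]+O(\varepsilon^2).
$$

Insert (9) for both factors and apply (5), using $\mathbb E[G\omega]=\lambda$ and $\mathbb E[G\sigma'\omega]=\ell+\mu\lambda$. Up to $O(\varepsilon^2)$:

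- the product of the leading terms contributes $m^2R_{ij}\big[(\ell+\mu\lambda)^2-\mu^2\lambda^2\big]$;
- each of the two mixed products contributes $\mu m\big(N_{ij}\mathbb E[\phi\omega^2]-\lambda mR_{ij}\ell\big)$;
- the product of the brackets contributes zero.

Adding these gives

$$
\mathbb Ek_ik_j=\mu^2\mathbb Eu_iu_j+(c_1-\mu^2)\lambda N_{ij}+c_2R_{ij}+O(\eta).
$$

For $i=j$, use instead the centered variable $\chi=\sigma'(z_i)^2-\mathbb E\sigma'^2$. Equations (8)–(10) give

$$
\mathbb Ek_i^2=\lambda m\,\mathbb E\sigma'^2+m^2\operatorname{Cov}(\sigma'^2,\omega^2)+o(1)=c_1\lambda m+c_2+c_3+o(1),
$$

where the last equality follows from $\sigma'=\mu+\phi$. Since $p\eta=o(\sqrt p)$, summing the squared errors and using (8) yields

$$
\|\mathbb Ekk^\top-c_1\lambda N-c_2R-c_3I\|_F=o(\sqrt p).
\tag{11}
$$

**Step 3: finite data and finite step.** Call a nonnegative quantity *small* if its expectation over the data, restricted to $\Omega_d$, is $O(p/\psi_n+p\Delta t^2)+o(p)$. When averaged over the data, the noisy input $x$ has law $\mathcal N(0,I_d)$.

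Each $u_i$ and $h_i$ is an odd, $O(1)$-Lipschitz function of $x$, so its fourth moment is bounded. For $F=h$ or $F=k$, independence of the samples gives

$$
\mathbb E\big\|\langle FF^\top\rangle-\mathbb EFF^\top\big\|_F^2\le\mathbb E\|F\|^4/n=O(p/\psi_n).
\tag{12}
$$

By (5), $\mathbb Ehh^\top-U_0$ has diagonal entries $O(\varepsilon)$ and other entries $O(\varepsilon^2)$. So $\|U-U_0\|_F^2$ is small. Since $\lambda N=R-\mu^2RU_0^{-1}R$, the resolvent identity and Lemma A.2 show that $\|A-\lambda N\|_F^2$ is small too.

The teacher is $s=-B^\top DU^{-1}h$, so

$$
Bv-u=(Bx-z)-\mu N\big(h-\sigma(z)\big)-(SD-\mu NU)U^{-1}h.
$$

The first two terms have norm $O(\varepsilon\|z\|)$. Under $\langle\cdot\rangle$, the last has mean square $\|(SD-\mu NU)U^{-1/2}\|_F^2$. This is small because

$$
SD-\mu NU=(SD-\mu R)-\mu N(U-U_0),\qquad \|SD-\mu R\|=O(\varepsilon).
$$

Hence $\langle\|Bv-u\|^2\rangle$ is small. The bounds on $\sigma'$ and $\sigma''$ give

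$$
|\Delta h_i/\Delta t-k_i|=O\big(|(Bv-u)_i|+|\Delta t|\,u_i^2+\varepsilon|z_iu_i|\big),
$$

so $\langle\|\Delta h/\Delta t-k\|^2\rangle$ is small.

For any vectors $f$ and $k$, we have $\|ff^\top-kk^\top\|_*\le\|f-k\|(\|f\|+\|k\|)$. Taking $f=\Delta h/\Delta t$ and applying Cauchy–Schwarz gives

$$
\mathbb E\Big[\mathbf 1_{\Omega_d}\,\tfrac1p\big\|U_{\rm cd}/\Delta t^2-\langle kk^\top\rangle\big\|_*\Big]=O\big(\psi_n^{-1/2}+|\Delta t|\big)+o(1).
$$

Combine this with (11), (12) and the bounds on $A-\lambda N$ and $S-R$, using $\|\cdot\|_*\le\sqrt p\,\|\cdot\|_F$. All estimates are uniform over $W$ satisfying Lemma A.2(i), so averaging over $W$ proves the theorem. ∎
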